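\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Lie}{\mathcal{L}_f}
\newcommand{\Sym}{\mathit{Sym}}
\newcommand{\cut}[2]{#1\langle #2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Convexifying Combined Barrier Certificates:\\
Semidefinite Lifts and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

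\begin{document}
\maketitle

\begin{abstract}
A combined barrier certificate proves safety with several functions, each of
which may use earlier ones through sum-of-squares (SOS) multipliers. The
resulting constraints are bilinear. We show that the bilinearity can be
removed without losing soundness, and we determine what this costs for SOS
certificates of fixed degree. When the rates and jump constants come from a
given finite list, a single semidefinite program (SDP) proves every safety
property of a polynomial hybrid system that has a combined certificate of
nesting depth $r$. Its size does not depend on the number of functions. For
continuous systems on a box and certificates with strict margins, the rates
may be unknown too, and so may the comparison matrices of vector barrier
certificates. Safety is then proved in time $L^{O(r)}$, with an exactly
checkable rational proof, where $L$ is the input length plus a bound on the
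size of the certificate. The original functions are not recovered.
Conversely, for degree at least six, no sound method with this guarantee runs
in time $g(r)L^{o(r)}$ under the Exponential Time Hypothesis. Unless
$\mathrm{P}=\mathrm{NP}$, no sound polynomial-time method covers a single
function with a state-dependent multiplier on itself, or the general barrier
condition $\Lie\varphi\le\alpha\varphi+\beta\varphi^2$ with $\beta>0$.
\end{abstract}

\noindent\textbf{Keywords:} barrier certificate, differential cut, safety
verification, hybrid system, sum of squares, computational complexity

\section{Introduction}\label{sec:intro}

Software that controls a physical process is commonly modelled, together with
that process, as a hybrid system (HS). The basic correctness requirement is
safety: no execution reaches a bad state. Reachable sets of nonlinear systems
can rarely be computed, so safety is usually established by exhibiting an
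invariant. Such a method has two ingredients, a condition that implies
invariance and a procedure that solves the condition. Weaker conditions prove
more, but they are harder to solve.

Many conditions have been proposed. Prajna and Jadbabaie \cite{PJ04}
introduced barrier certificates, with the convex condition $\Lie\varphi\le0$
and a weaker non-convex one. Kong et al.\ \cite{Kong13} allowed
$\Lie\varphi\le\lambda\varphi$, which is convex once $\lambda$ is chosen.
Platzer and Clarke \cite{PC08} used invariants already proved as assumptions
for later ones, and Platzer \cite{Platzer12} showed that these differential
cuts increase deductive power. Dai, Gan, Xia and Zhan \cite{DGXZ} asked how
far the condition can be relaxed while semidefinite programming (SDP) remains
applicable. They proposed the general barrier condition
$\Lie\varphi\le\psi(\varphi)$, and combined certificates, in which the
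condition on $\varphi$ contains a product $\delta\chi$ of a second unknown
barrier function and an unknown sum of squares (SOS). They left the
combination of more than two functions, the choice of $\psi$, and the repair
of numerical errors for future work. Zeng et al.\ \cite{Zeng16} let $\lambda$
be a polynomial. Sogokon et al.\ \cite{SGTP18} introduced vector
certificates, $\Lie\varphi\le A\varphi$, whose synthesis is convex once the
matrix $A$ and the component that excludes the unsafe set are chosen.

These approaches fall into two groups. Either the user fixes one factor of
each product, or the products are handled by alternation
\cite{PJ04,DGXZ}, bilinear solvers \cite{YLW15}, or difference-of-convex
programming with branch and bound \cite{Wang21}. Neither group comes with a
guarantee of success in polynomial time whenever a small certificate exists.
Converse and completeness theorems \cite{Ratschan18,Wu24,Xue26} concern the
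existence and SOS representation of certificates, rather than the time needed
to find them. On the negative side, checking a candidate without an SOS proof
is NP-hard \cite{Clark22}, and short certificates for robust safety cannot
always exist unless $\mathrm{NP}=\mathrm{PSPACE}$ \cite{Bournez26}. These
results do not address systems that do have a short SOS certificate.

In this paper we ask which barrier conditions can be \emph{covered}
efficiently: we want a sound algorithm that proves safety whenever a
certificate of the given kind exists. The algorithm may output a different
proof. This is the notion of weak automatizability from proof complexity
\cite{AB04}, and it is what allows us to avoid solving the bilinear
constraints. Table~\ref{tab:main} gives the answer. To our knowledge, its
first two rows were not known even for two functions. Here $L$ is the input
length plus a bound on the size of the certificate, and the depth $r$ counts
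the levels of nesting.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Condition (all parts unknown) & Cost of covering & Theorem\\ \hline
$\Lie\varphi\le A\varphi$, $A$ a constant Metzler matrix
 & polynomial & \ref{thm:main}\\
combined, of depth $r$ & $L^{O(r)}$ & \ref{thm:main}\\
a chain of $r$ functions & not $g(r)L^{o(r)}$, under ETH & \ref{thm:depth}\\
$\Lie\varphi\le\lambda(\xx)\varphi$, one function & NP-hard & \ref{thm:loop}\\
$\Lie\varphi\le\alpha\varphi+\beta\varphi^2$, even for fixed $\alpha$ and
 $\beta>0$ & NP-hard & \ref{thm:loop}\\ \hline
\end{tabular}
\caption{Continuous systems on a box, and SOS certificates with strict
margins and a fixed degree bound $d$ ($d\ge6$ for the lower bounds).}
\label{tab:main}
\end{table}

When the rates are prescribed, the convexification needs no margins, no
bounded domain and no bound on the number of functions, and it extends to HSs
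(Theorems~\ref{thm:fixed} and~\ref{thm:hybrid}).

Several of our tools are adapted from elsewhere. Replacing products by new
variables is the idea of lift-and-project methods \cite{SA90,LS91}, and the
constraints we obtain are related to matrix SOS constraints \cite{SH06}.
Time-dependent certificates are standard on finite horizons
\cite{HK14,Xue26}. Geometric time meshes are used for parabolic equations
\cite{SS00}. Our exact check follows the rounding of \cite{PP08} and the
a~posteriori bounds of \cite{JCK07}. Hardness of invariant inference for
Boolean programs was shown in \cite{FISS20} with a program that enumerates
assignments, and our reductions use flows that enumerate.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:lift} removes
the products with SOS multipliers. Section~\ref{sec:alg} removes the products
with unknown constants, treats numerical errors and gives the algorithm.
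Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con}
concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic notions}

A finite list $K$ of polynomials also denotes the set on which all of them
are nonnegative. A \emph{continuous dynamical system} (CDS)
$\DD=(f,D,\Xi,U)$ consists of a polynomial vector field $f$ on $\RR^n$ and
three lists: the domain, the initial set and the unsafe set. A \emph{run} is
a solution $\xi:[0,T]\to D$ of $\dot\xx=f(\xx)$ with $\xi(0)\in\Xi$, for any
$T\ge0$. The system is \emph{safe} if no run ends in $U$. It is \emph{boxed}
if each list contains $1-x_1^2,\dots,1-x_n^2$. We write
$\Lie p=\nabla p\cdot f$.

Throughout, $d\ge2$ bounds the degrees of $f$ and of the listed polynomials,
and constants in $O(\cdot)$ may depend on $d$. Let $\mm$ be the vector of the
$N=\binom{n+d}{d}$ monomials of degree at most $d$, and put
\[
\Sigma=\{\mm^TG\mm: G\succeq0\},\qquad
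\MM(K)=\Sigma+\sum_{g\in K}g\,\Sigma .
\]
The matrices $G$ are called Gram matrices. $\Sym_\nu$ is the space of real
symmetric matrices of order $\nu$, with $\langle Y,Z\rangle=\Tr(YZ)$. The sum
of the absolute values of the coefficients of $h$ is $\|h\|$. A real square
matrix $A$ is \emph{Metzler} if its off-diagonal entries are nonnegative; then
$e^{At}$ is entrywise nonnegative for $t\ge0$. The largest real part of an
eigenvalue of $A$ is $\sigma(A)$. The all-ones vector is $\one$.

\begin{lemma}\label{lem:box}
If $K$ contains all $1-x_i^2$, $\deg h\le2d$ and $\|h\|\le c$, then
$c+h\in\MM(K)$, with Gram matrices of total trace at most $(d+2)c$.
\end{lemma}
\begin{proof}
It suffices to treat $1\pm m_1m_2$ for monomials $m_1,m_2$ of degree at most
$d$. We have $2(1\pm m_1m_2)=(m_1\pm m_2)^2+(1-m_1^2)+(1-m_2^2)$. Expand the
last two terms by repeated use of $1-x_i^2m^2=(1-m^2)+m^2(1-x_i^2)$.
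\end{proof}

\subsection{Barrier certificates}

\begin{definition}\label{def:cert}
A \emph{certificate} for $\DD$ consists of polynomials
$\varphi=(\varphi_1,\dots,\varphi_k)$ of degree at most $d$, a constant
Metzler matrix $A$, and multipliers $\Delta\in\Sigma^{k\times k}$,
$\delta\in\Sigma^k$, such that for all $i$
\begin{align}
-\varphi_i-1&\in\MM(\Xi),\label{c1}\\
((A+\Delta)\varphi)_i-\Lie\varphi_i-1&\in\MM(D),\label{c2}\\
\delta^T\varphi-1&\in\MM(U).\label{c3}
\end{align}
A \emph{weak certificate} is defined in the same way, without the terms $-1$
in \eqref{c1} and \eqref{c2}.

The \emph{depth} is at most $r$ if there are levels $\ell(i)\in\{1,\dots,r\}$
such that $A_{ij}=0$ unless $\ell(j)=\ell(i)$, and $\Delta_{ij}=0$ unless
$\ell(j)<\ell(i)$. The \emph{size} is at most $b$ if $k\le b$ and the
coefficients of $\varphi$, the entries of $A$ and the entries of all Gram
matrices are real numbers of absolute value at most $2^b$.
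\end{definition}

A weak certificate implies safety. Along a run, $p=-\varphi$ satisfies
$p(0)\ge0$ and $\dot p\ge M(t)p$ with $M(t)$ Metzler. Hence $p\ge0$, which is
impossible on $U$ by \eqref{c3}. The margin $1$ is a normalization, since a
margin $2^{-b}$ becomes $1$ after scaling.

Exponential \cite{Kong13} and vector \cite{SGTP18} certificates have depth
$1$. The combined certificates of \cite{DGXZ} with linear $\psi$ have $k=r=2$.
The case $k=1$, $\Delta\ne0$ is a Darboux-type condition \cite{Zeng16}, and
has no finite depth.

\begin{definition}
Fix $d$. A \emph{verifier} takes a boxed CDS with rational coefficients and
an integer $b$ in unary, and never accepts an unsafe system. It \emph{covers}
a class of certificates if it accepts whenever the system has a certificate
of size at most $b$ in that class. When the class is defined by a depth bound
$r\le b$, this is part of the input. The length of the whole input is $L$.
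\end{definition}

\section{Convexifying Combined Barrier Certificate Conditions}
\label{sec:lift}

We first show the idea on two functions.

\begin{example}
Fix $\lambda_1,\lambda_2$. A combined certificate requires
$\chi,\varphi\le0$ on $\Xi$, $\varphi>0$ on $U$, and
\[
\Lie\chi\le\lambda_1\chi,\qquad
\Lie\varphi\le\lambda_2\varphi+\delta\chi\qquad\text{on }D,
\]
where $\delta=\mm^TG\mm$. Replace the unknowns $\chi$ and $G$ by one
symmetric polynomial matrix $X$. Require $X\preceq0$ on $\Xi$ and
\[
\Lie X\preceq\lambda_1X,\qquad
\Lie\varphi\le\lambda_2\varphi+\mm^TX\mm\qquad\text{on }D.
\]
These conditions are convex in $(X,\varphi)$. Each combined certificate gives
the solution $X=\chi G$. Other solutions need not factor, but they still
prove safety, because $X\preceq0$ is preserved along runs.
\end{example}

\subsection{Schemes and witnesses}

To iterate this construction, we need a form of soundness that is preserved
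by products.

\begin{definition}
A \emph{scheme} $S$ of order $\nu$ is a subspace $\VV\subseteq\Sym_\nu$ with
a linear map $\pi$ from $\VV$ to polynomials. Its \emph{cone} is
$[S]=\{\pi(Z):Z\in\VV,\ Z\succeq0\}$. An element of $[S]$ has \emph{cost} at
most $c$ if it has such a representation with $\Tr Z\le c$.

A \emph{witness} for $S$ at a point $z$ is a matrix $Y\succeq0$ such that
$\pi(Z)(z)=\langle Y,Z\rangle$ for \emph{all} $Z\in\VV$. It is \emph{normal}
if its entries lie in $[-1,1]$. The scheme is \emph{sound} if for every run
$\xi$ there is a bounded measurable family of witnesses $Y(t)$ at $\xi(t)$.
It is \emph{normal} if these can be chosen normal.
\end{definition}

Membership in $[S]$ is an SDP feasibility problem of order $\nu$. We regard
$\Sigma$ and $\MM(K)$ as schemes, with the Gram matrices as diagonal blocks.
At $\xx\in K$, the blocks $\mm(\xx)\mm(\xx)^T$ and $g(\xx)\mm(\xx)\mm(\xx)^T$
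form a witness for $\MM(K)$. We denote by $0$ the scheme of order $1$ with
$\VV=\{0\}$.

The \emph{sum} $S_1+S_2$ consists of the matrices $\diag(Z_1,Z_2)$ with
$Z_i\in\VV_i$, mapped to $\pi_1(Z_1)+\pi_2(Z_2)$. The \emph{product}
$S_1\cdot S_2$ has the space $\VV_1\otimes\VV_2$ spanned by Kronecker
products, and the linear map determined by
$\pi(Z_1\otimes Z_2)=\pi_1(Z_1)\pi_2(Z_2)$.

\begin{lemma}\label{lem:prod}
If $p_i\in[S_i]$ has cost at most $c_i$, then $p_1+p_2\in[S_1+S_2]$ has cost
at most $c_1+c_2$, and $p_1p_2\in[S_1\cdot S_2]$ has cost at most $c_1c_2$.
If $Y_i$ is a witness for $S_i$ at $z$, then $\diag(Y_1,Y_2)$ and
$Y_1\otimes Y_2$ are witnesses at $z$ for the sum and the product. They are
normal if $Y_1$ and $Y_2$ are.
\end{lemma}
\begin{proof}
The statements on sums are immediate. A Kronecker product of positive
semidefinite matrices is positive semidefinite, and traces multiply. Finally,
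$\langle Y_1\otimes Y_2,Z_1\otimes Z_2\rangle
=\pi_1(Z_1)(z)\,\pi_2(Z_2)(z)$. So the witness identity holds on a spanning
set of $\VV_1\otimes\VV_2$, and hence on the whole space.
\end{proof}

For a list $K$ and a scheme $S$, put
\[
\cut{K}{S}=\MM(K)+\Sigma\cdot S .
\]
This scheme reasons on $K$ with the invariants in $[S]$ as extra assumptions.
If $S$ is sound, then $\cut{U}{S}$ has a witness at the last point of any run
that ends in $U$. Therefore $-1\in[\cut{U}{S}]$ implies safety.

\subsection{Lifted conditions for CDSs}

For $\lambda\in\RR$ and a scheme $S$, define a scheme $E_\lambda(S)$ as
follows. Its space consists of the matrices $\diag(Z_0,Z_1)$, with $Z_0$ in
the space of $\MM(\Xi)$ and $Z_1$ in that of $\cut{D}{S}$, for which
$p=\pi(Z_0)$ satisfies the linear equation
\begin{equation}\label{eq:E}
\Lie p-\lambda p=\pi(Z_1).
\end{equation}
Such a matrix is mapped to $p$.

\begin{theorem}\label{thm:fixed}
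Let $\DD$ be a CDS, not necessarily boxed, whose lists have length less than
$s$. Let $\Lambda\subset\RR$ be finite and nonempty. Put $S_0=0$ and
$S_\ell=\sum_{\lambda\in\Lambda}E_\lambda(S_{\ell-1})$. The SDP
$-1\in[\cut{U}{S_r}]$ has order $O(s(|\Lambda|N)^{r+1})$, and:
\begin{enumerate}
\item[(i)] if it is feasible, then $\DD$ is safe;
\item[(ii)] it is feasible if $\DD$ has a weak certificate of depth at most
$r$, with any number of functions, in which $A$ is diagonal with diagonal
entries in $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
The orders satisfy $\nu_\ell\le|\Lambda|N(2s+\nu_{\ell-1})$, which gives the
bound.

For (i), it suffices to show that $E_\lambda(S)$ is sound when $S$ is. Fix a
run. Let $Y_0$ be a witness for $\MM(\Xi)$ at $\xi(0)$, and let $Y_1(t)$ be
the witnesses for $\cut{D}{S}$ from Lemma~\ref{lem:prod}. Solve
\begin{equation}\label{eq:Y}
Y(0)=\diag(Y_0,0),\qquad \dot Y=\lambda Y+\diag(0,Y_1(t)).
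\end{equation}
Variation of constants gives $Y(t)\succeq0$. By \eqref{eq:E}, the functions
$\langle Y(t),Z\rangle$ and $p(\xi(t))$ solve the same linear initial value
problem. They are therefore equal.

For (ii), put $p=-\varphi$. We show by induction that $p_i\in[S_\ell]$
whenever $\ell(i)\le\ell$. We have $p_i\in\MM(\Xi)$ and
$\Lie p_i-A_{ii}p_i\in\MM(D)+\sum_j\Delta_{ij}p_j$. Only indices of level
less than $\ell$ occur in the sum, so this polynomial lies in
$[\cut{D}{S_{\ell-1}}]$. Thus $p_i\in[E_{A_{ii}}(S_{\ell-1})]$. Finally,
\eqref{c3} says that $-1\in\MM(U)+\delta^Tp$.
\end{proof}

\subsection{Lifted conditions for HSs}

An HS has finitely many modes $q$, each with a CDS $(f_q,D_q,\Xi_q,U_q)$, and
finitely many jumps $e=(q,q')$, each with a guard list $G_e$ and a polynomial
reset $R_e$. A run starts in an initial set and consists of finitely many
flows inside the domains and jumps from points of the guards.

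Replace polynomials by tuples indexed by the modes, with modewise operations.
The schemes $\Sigma$ and $\MM(K)$ get one group of blocks per mode, and a
witness at $(q,\xx)$ vanishes outside the group of $q$. A \emph{rate} is now
a tuple $\lambda=((\lambda_q),(c_e))$ with all $c_e\ge0$. In a weak
certificate, each tuple $\varphi_i$ has its own rate. The conditions of
Definition~\ref{def:cert} hold in each mode, with $A$ diagonal and
$A_{ii}=\lambda_q$, and for each jump
\begin{equation}\label{eq:jump}
c_e\varphi_{i,q}-\varphi_{i,q'}\circ R_e
+\sum_{j:\,\ell(j)<\ell(i)}\Delta^e_{ij}\varphi_{j,q}\in\MM(G_e),
\qquad\Delta^e_{ij}\in\Sigma .
\end{equation}
Extend $E_\lambda(S)$ by a block $Z_e$ for $\cut{G_e}{S}$ for each jump, with
the equation $p_{q'}\circ R_e-c_ep_q=\pi(Z_e)_q$.

\begin{theorem}\label{thm:hybrid}
With these definitions, statements (i) and (ii) of Theorem~\ref{thm:fixed}
hold for HSs and any finite nonempty set $\Lambda$ of rates. The SDP has
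order $(s|\Lambda|N)^{O(r)}$, where $s$ is the total number of modes, jumps
and listed polynomials.
\end{theorem}
\begin{proof}
Let $Y$ follow \eqref{eq:Y} with $\lambda_q$ during flows. At a jump $e$,
multiply $Y$ by $c_e$ and add, in the block of $Z_e$, a witness for
$\cut{G_e}{S}$ at the state before the jump. This preserves $Y\succeq0$. By
the new equation it also preserves the equality between $\langle Y,Z\rangle$
and the current value of $p$. This proves (i). For (ii), use the same
induction, with \eqref{eq:jump} supplying $Z_e$. Each level multiplies the
order by at most $(s|\Lambda|N)^{O(1)}$.
\end{proof}

\section{Discovering Safety Proofs by SDP}\label{sec:alg}

We now let $A$ be unknown as well, and account for finite precision.

\begin{theorem}\label{thm:main}
For every fixed $d$ there is a verifier that covers the certificates of depth
at most $r$ and runs in time $L^{O(r)}$ in the Turing model. When it accepts,
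it outputs one or two rational matrices. Checking this proof of safety takes
only linear equations and semidefiniteness tests in exact arithmetic.
\end{theorem}

Call a weak certificate of size at most $b$ \emph{stable} if
$\sigma(A)\le-2^{-b}$. Sections~\ref{sec:F}--\ref{sec:check} cover stable
certificates by one SDP, and Section~\ref{sec:final} reduces
Theorem~\ref{thm:main} to that case.

Divide each listed polynomial $g$, other than the $1-x_i^2$, by
$\max(1,\|g\|)$. The witnesses for $\MM(K)$ given above are then normal.
Replace $b$ by a sufficiently large fixed polynomial in $L$, with $b\ge20$,
and put $B=2^b$. A stable certificate of the original size then satisfies
$k,r\le b$ and, with $p=-\varphi$,
\begin{equation}\label{eq:bounds}
\|A\|_F,\ \|p_i\|,\ \sum_j\|\Delta_{ij}\|,\ \sum_j\|\delta_j\|\ \le B,
\qquad \sigma(A)\le-1/B,
\end{equation}
and its Gram matrices have total trace at most $B$.

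\subsection{One scheme for all stable comparison matrices}\label{sec:F}

The function $e^{A\tau}p(\xx)$ satisfies a differential inequality in
$(\xx,\tau)$ in which $A$ does not appear. We search for a piecewise
polynomial approximation of it on a fixed mesh. Put
\[
\tau_0=0,\quad\tau_1=1/B,\quad
\tau_{j+1}=\Bigl(1+\frac1{4b}\Bigr)\tau_j\ \ (j\ge1),\qquad
h_j=\tau_{j+1}-\tau_j,\qquad m=4b^3 .
\]
Let $J$ be the first index with $\tau_J\ge B^2$. Then $J\le12b^2+1$,
$h_j\le B^2$ for $j<J$, and $m\le B/2$.

Let $\TT$ be the scheme of polynomials $s_0(u)+u(1-u)s_1(u)$ in a new
variable $u$, where $s_0,s_1$ are SOS of degrees at most $m$ and $m-2$, with
Gram matrices in the monomial basis. It has normal witnesses on $[0,1]$. By
the Markov--Luk\'acs theorem \cite[Thm.~1.21.1]{Szego}, $[\TT]$ contains every
polynomial $w$ of degree at most $m$ that is nonnegative on $[0,1]$. The cost
of $w$ is at most $2^{m^{O(1)}}\max_{[0,1]}w$. Indeed,
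$\int_0^1w=\langle H,Z\rangle$ for a fixed positive definite moment matrix
$H$. This matrix is rational of bit length $m^{O(1)}$, so its least
eigenvalue is at least $2^{-m^{O(1)}}$.

Given a scheme $S$, consider polynomials $P_{-1}(\xx)$ and $P_j(\xx,u)$,
$0\le j<J$, put $P_J=0$, and impose
\begin{align}
P_j&\in[\TT\cdot\MM(\Xi)] &&(0\le j<J),\label{r1}\\
G_j:=h_j\Lie P_j-\partial_uP_j&\in[\TT\cdot\cut{D}{S}]
 &&(0\le j<J),\label{r2}\\
H_j:=P_{j-1}(\xx,1)-P_j(\xx,0)&\in\MM(D) &&(0\le j\le J).\label{r3}
\end{align}
The scheme $F(S)$ has one diagonal block for each of these memberships, taken
from the space of the scheme on the right. The blocks of \eqref{r1} and of
$H_0$ determine all the $P_j$ linearly. The remaining relations are linear
equations, and they define the space of $F(S)$. The output is $P_{-1}$.

\begin{lemma}\label{lem:Fsound}
If $S$ is normal, so is $F(S)$.
\end{lemma}
\begin{proof}
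Fix a run $\xi$ and a time $t$. Let $j^*$ be the largest $j\le J$ with
$\tau_j\le t$, and let $u_j=\min\{1,(t-\tau_j)/h_j\}$. The derivative of
$u\mapsto P_j(\xi(t-\tau_j-h_ju),u)$ is $-G_j$ at the same point. Integrating
and telescoping gives
\[
P_{-1}(\xi(t))=\sum_{j\le j^*}H_j(\xi(t-\tau_j))
+\sum_{j\le j^*,\,j<J}\int_0^{u_j}G_j(\xi(t-\tau_j-h_ju),u)\,du
+P_{j^*}(\xi(0),u_{j^*}),
\]
where the last term is absent if $j^*=J$. This identity uses only the linear
equations, so it holds on the whole space of $F(S)$. Different terms involve
different blocks. By Lemma~\ref{lem:prod}, each term is the inner product of
its block with a normal witness, or with an integral of normal witnesses over
an interval of length at most $1$. These matrices, with zeros in the unused
blocks, form a normal witness that is measurable in $t$.
\end{proof}

\subsection{Completeness for stable certificates}

The mesh spans an exponentially long interval with polynomially many pieces.
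This suffices because a Metzler matrix of small order cannot oscillate much
faster than it decays. We use two published results.
\begin{itemize}
\item Every eigenvalue $\lambda$ of a nonnegative matrix of order at most
$b$, $b\ge3$, and spectral radius $\rho$ satisfies
$\re\lambda+|\im\lambda|\tan(\pi/b)\le\rho$ \cite{DD46,KS78}.
\item Every complex matrix $M$ of order $k$ satisfies
$\|e^M\|_2\le e^{\sigma(M)}\sum_{l<k}\|M\|_F^l/l!$ \cite{VL77}.
\end{itemize}
Put $\Gamma=(2B)^{2b}$ and $\epsilon=\Gamma2^{-m}$.

\begin{lemma}\label{lem:approx}
Let $A$ be Metzler of order at most $b$, with $\|A\|_F\le B$ and
$\sigma(A)\le-1/B$. There are matrix polynomials $W_0,\dots,W_{J-1}$ of degree
at most $m$ such that, entrywise for $u\in[0,1]$,
\[
0\le W_j\le2\Gamma,\qquad |h_jW_jA-W_j'|\le B^4\epsilon .
\]
With $W_{-1}=I$ and $W_J=0$, also $|W_{j-1}(1)-W_j(0)|\le3\epsilon$ for
$0\le j\le J$.
\end{lemma}
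\begin{proof}
For large $c$, the matrix $A+cI$ is nonnegative, and its spectral radius is
$\sigma(A)+c$ by the Perron--Frobenius theorem. Let $|\arg z|\le\pi/b$. The
first result above gives $\re(\lambda z)\le\sigma(A)\re z\le-\re z/B$ for
each eigenvalue $\lambda$ of $A$. Also $\|Az\|_F\le(2B)^2\cdot\re z/(2B)$. The
second result then gives
\begin{equation}\label{eq:sector}
\|e^{Az}\|_2\le\Gamma e^{-\re z/(2B)} .
\end{equation}

Let $X_j(u)=e^{A(\tau_j+h_ju)}=\sum_lX_{j,l}u^l$. For complex $|u|\le4$ its
entries are at most $\Gamma$ in modulus. For $j=0$ this holds because
$\|Ah_0u\|_F\le4$. For $j\ge1$ it follows from \eqref{eq:sector}, because
$|h_ju|\le\tau_j/b$. Cauchy's estimate yields $|X_{j,l}|\le\Gamma4^{-l}$
entrywise. Let $T_j$ be the Taylor polynomial of $X_j$ of degree $m$. Since
$X_j'=h_jX_jA$, on $[0,1]$ we have
\[
|T_j-X_j|\le\epsilon,\qquad
|h_jT_jA-T_j'|=|(m+1)X_{j,m+1}u^m|\le\epsilon .
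\]
Put $W_j=T_j+\epsilon\one\one^T$. Then $0\le X_j\le W_j\le X_j+2\epsilon$, and
$|h_jW_jA-W_j'|\le\epsilon(1+bB^3)\le B^4\epsilon$. The last claim follows
from $X_0(0)=I$, from $X_{j-1}(1)=X_j(0)$, and from
$|X_{J-1}(1)|\le\Gamma e^{-B/2}\le\epsilon$.
\end{proof}

For the rest of this section, let $S_0=0$ and $S_\ell=F(S_{\ell-1})$.

\begin{lemma}\label{lem:complete}
If $\DD$ has a stable certificate of depth at most $r$, then
$-1\in[\cut{U}{S_r}]$, with cost at most $2^{b^{O(1)}}$.
\end{lemma}
\begin{proof}
For $h=\sum_\gamma c_\gamma(u)\xx^\gamma$, write
$\|h\|=\sum_\gamma\bar c_\gamma$, where
$\bar c_\gamma=\max_{[0,1]}|c_\gamma|$. Suppose $h$ has degree at most $2d$
in $\xx$ and at most $m$ in $u$, and $\|h\|\le\zeta$. Then $\zeta+h$ is a sum
of products of elements of $[\TT]$ and $\MM(D)$. This follows from
Lemma~\ref{lem:box} and
\begin{equation}\label{eq:absorb}
2(\bar c_\gamma+c_\gamma\xx^\gamma)
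=(\bar c_\gamma+c_\gamma)(1+\xx^\gamma)
+(\bar c_\gamma-c_\gamma)(1-\xx^\gamma).
\end{equation}

Put $\kappa=(2J+1)B^6\Gamma\le2^{3b^2}$ and $\eta_\ell=\kappa^\ell2^{-m}$. We
claim that
\[
p_i+\eta_\ell\in[S_\ell]\qquad\text{whenever }\ell(i)\le\ell .
\]
For $\ell=0$ there is nothing to prove. Let $\ell\ge1$, put
$\eta=\eta_{\ell-1}$, and restrict $p$, $A$ and $\Delta$ to the indices of
level at most $\ell$. Since $A$ is block diagonal, the bounds
\eqref{eq:bounds} persist. The components of
\[
\rho:=\Lie p-Ap+\eta\Delta\one
=\bigl(\Lie p-(A+\Delta)p\bigr)+\Delta(p+\eta\one)
\]
lie in $[\cut{D}{S_{\ell-1}}]$, by the weak form of \eqref{c2} and the
induction hypothesis. Fix $i$, take $W_j$ from Lemma~\ref{lem:approx}, and
put $\zeta=B^6\Gamma\eta$ and
\[
P_{-1}=p_i+(2J+1)\zeta=p_i+\eta_\ell,\qquad
P_j=(W_j(u)p)_i+\zeta(2J-2j-u)\quad(0\le j<J).
\]
Condition \eqref{r1} holds because $W_j\ge0$ and $2J-2j-u\ge0$ on $[0,1]$.
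Next,
\[
G_j=h_j(W_j\rho)_i+\zeta
+\bigl((h_jW_jA-W_j')p-h_j\eta W_j\Delta\one\bigr)_i .
\]
The first term lies in $[\TT\cdot\cut{D}{S_{\ell-1}}]$. The last has norm at
most $bB^5\epsilon+2bB^3\Gamma\eta\le\zeta$, because $\epsilon\le\Gamma\eta$.
So \eqref{r2} follows from \eqref{eq:absorb}. Finally,
\[
H_j=\zeta+\bigl((W_{j-1}(1)-W_j(0))p\bigr)_i\qquad(0\le j\le J),
\]
and the second term has norm at most $3bB\epsilon\le\zeta$. So \eqref{r3}
follows from Lemma~\ref{lem:box}, and the claim is proved.

We have $\eta_r\le2^{3b^3-m}\le1/(2B)$. By \eqref{c3}, the claim and
Lemma~\ref{lem:box},
\[
-\tfrac12=(\delta^T\varphi-1)+\sum_j\delta_j(p_j+\eta_r)
+\Bigl(\tfrac12-\eta_r\sum_j\delta_j\Bigr)\in[\cut{U}{S_r}].
\]
Multiply by $2$. For the cost, apply Lemmas~\ref{lem:box} and~\ref{lem:prod}
and the cost bound for $\TT$ to the representations just given. A cost bound
$c$ at level $\ell-1$ gives the bound $2^{b^{O(1)}}(1+c)$ at level $\ell$,
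and there are at most $b$ levels.
\end{proof}

\subsection{Symbolic checking}\label{sec:check}

A numerical solver returns a matrix that is only approximately feasible. The
linear equations can be restored by a rational projection, but this may
create small negative eigenvalues. With normal witnesses these do no harm.

\begin{lemma}\label{lem:check}
Let $\cut{U}{S_r}$ have order $\nu$, space $\VV$ and map $\pi$. If
\begin{equation}\label{eq:sdp}
Z\in\VV,\qquad\pi(Z)=-1,\qquad Z+\frac1{2\nu}I\succeq0,
\end{equation}
then $\DD$ is safe. If $\DD$ has a stable certificate of depth at most $r$, a
rational solution of \eqref{eq:sdp} can be found in time $L^{O(r)}$.
\end{lemma}
\begin{proof}
If a run ends in $U$, Lemmas~\ref{lem:prod} and~\ref{lem:Fsound} give a normal
witness $Y$ at its last point. Then
$-1=\langle Y,Z\rangle\ge-\Tr Y/(2\nu)\ge-1/2$, a contradiction.

Each application of $F$ multiplies the order by at most $L^{O(1)}$, so
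$\nu=L^{O(r)}$. The space of a product is cut out of
$\Sym_{\nu_1}\otimes\Sym_{\nu_2}$ by the equations of each factor, tensored
with the identity. Hence the equations in \eqref{eq:sdp} are rational and can
be written down in time $L^{O(r)}$. By Lemma~\ref{lem:complete} they have a
solution $Z^*\succeq0$ with $\|Z^*\|_F\le R$, for an a~priori bound
$R=2^{b^{O(1)}}$. The solutions of \eqref{eq:sdp} with $\|Z\|_F\le R+1$ thus
contain a ball of radius $1/(2\nu)$ in the affine space defined by the
equations. Symmetric Gaussian elimination gives an exact separation oracle.
The ellipsoid method, run in that affine space, finds a rational solution in
time polynomial in the description and in $\log R$ \cite[Ch.~3]{GLS88}.
\end{proof}

\subsection{The algorithm}\label{sec:final}

It remains to treat matrices $A$ that are not stable. Put $\theta=1/(2B)$.
For $\gamma>0$, add a variable $v$ with $\dot v=-\gamma v$. Add $1-v^2$ to all
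three lists, and add $v^2-1$ to $\Xi$. Let $\DD^1_\gamma$ and $\DD^2_\gamma$
be the resulting systems, with the unsafe lists replaced by
\[
U^1=U\cup\{v^6-\theta^3\},\qquad U^2=D\cup\{v^6-\theta^3,\ \theta-v^2\}.
\]
If both are safe, so is $\DD$. Indeed, extend an unsafe run of $\DD$ by
$v=e^{-\gamma t}$. Either it ends in $U^1$, or an initial segment ends in
$U^2$.

\begin{lemma}\label{lem:stable}
Suppose $\DD$ has a certificate of depth at most $r$ and size at most $b$,
with $\|p_i\|\le B$ and $\|A\|_F\le B$. Then either $\DD$, or both
$\DD^1_\gamma$ and $\DD^2_\gamma$ for some power of two
$\gamma\in[1/(8B),B]$, have stable certificates of depth at most $r$ and size
$O(b)$, with degree bound $d+8$.
\end{lemma}
\begin{proof}
Write \eqref{c2} as $\Lie p=(A+\Delta)p+\one+\mu$ with $\mu_i\in\MM(D)$, and
let $\sigma=\sigma(A)$. If $\sigma\le1/(2B)$, replace $A$ by $A-I/B$. This
gives a stable certificate, since $1+p_i/B\in\MM(D)$ by Lemma~\ref{lem:box}.

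Otherwise choose a power of two with $2\gamma\le\sigma<4\gamma$. By the
Perron--Frobenius theorem there is $w\ge0$ with $w^TA=\sigma w^T$ and
$w^T\one=1$. Put $\tilde p=v^6p$ and $\tilde p_0=v^6(v^2w^Tp-1)$. For the
extended field,
\begin{align*}
\Lie\tilde p&=(A-6\gamma I+\Delta)\tilde p+v^6(\one+\mu),\\
\Lie\tilde p_0&=(\sigma-8\gamma)\tilde p_0+v^2w^T\Delta\tilde p
+v^8(1+w^T\mu)+(\sigma-2\gamma)v^6 .
\end{align*}
The new constant matrix has spectral abscissa below $-2\gamma\le-1/(4B)$. The
nonzero columns of $\Delta$ have level less than $r$, so $\tilde p_0$ can be
given level $r$. The initial condition holds for $\tilde p$, and also for
$\tilde p_0=v^8w^T(p-\one)+v^6(v^2-1)$ by \eqref{c1}. Lastly,
\begin{align*}
-\delta^T\tilde p-\theta^3&=v^6(\delta^T\varphi-1)+(v^6-\theta^3)
 \in\MM(U^1),\\
-\tilde p_0-\tfrac12\theta^3&=v^8(B-w^Tp)+Bv^6(\theta-v^2)
+\tfrac12(v^6-\theta^3)\in\MM(U^2),
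\end{align*}
where we used Lemma~\ref{lem:box} for $B-w^Tp$. Dividing by $\theta^3$ and by
$\theta^3/2$ gives \eqref{c3} for the two systems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The verifier proceeds as follows.
\begin{description}
\item[Step 1.] Enlarge $b$ so that the norm bounds of Lemma~\ref{lem:stable}
hold for all certificates of the original size. Form $\DD^1_\gamma$ and
$\DD^2_\gamma$ for the $O(b)$ values of $\gamma$ in that lemma.
\item[Step 2.] For $\DD$ and each of these systems, run the method of
Lemma~\ref{lem:check} up to its time bound, with the degree and size bounds
of Lemma~\ref{lem:stable}.
\item[Step 3.] Check \eqref{eq:sdp} exactly. Accept if it holds for $\DD$, or
for both $\DD^1_\gamma$ and $\DD^2_\gamma$ with the same $\gamma$.
\end{description}
Soundness and the running time follow from Lemma~\ref{lem:check} and the
observation before Lemma~\ref{lem:stable}. Coverage follows from
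Lemmas~\ref{lem:stable} and~\ref{lem:check}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both reductions below map yes-instances to systems with a small certificate,
and no-instances to \emph{unsafe} systems. They therefore apply to every
verifier, whether or not it uses SDP. All lists are understood to contain the
box polynomials. Auxiliary letters are local to each proof.

\subsection{Chains of barrier functions}

A \emph{chain} is a certificate with $k=r$ and $A$ diagonal, in which only
the entries $\Delta_{i,i+1}$ of $\Delta$ may be nonzero and
$\delta=(1,0,\dots,0)$. It has depth at most $r$, and is the direct extension
of the two-function condition of \cite{DGXZ} with linear $\psi$. We use the
following result: under the Exponential Time Hypothesis (ETH), no algorithm
decides whether an $m$-vertex graph has an $r$-clique in time $g(r)m^{o(r)}$,
for any computable $g$ \cite{CHKX06}.

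\begin{theorem}\label{thm:depth}
Fix $d\ge4$. Under ETH, no verifier covers chains of $r$ functions in time
$g(r)L^{o(r)}$ with $g$ computable. Unless $\mathrm{P}=\mathrm{NP}$, none
does so in time $L^{O(1)}$.
\end{theorem}
\begin{proof}
Take a graph on $\{1,\dots,m\}$ and $2\le r\le m$. We construct $r$
oscillators, on separated time scales, each of which sweeps through the
vertices. Put
\[
\zeta=\frac{2^{-15}}m,\quad K_i=16rm\Bigl(\frac3\zeta\Bigr)^{r-i},\quad
\eta=\frac1{2K_0},\quad M=\frac m\eta,\quad
\omega_i=\Bigl(\frac{36Mm^4}\eta\Bigr)^i\qquad(0\le i\le r).
\]
The state variables are $y$, $c_i$, $s_i$, $x_{ij}$, $w_{ij}$ and $z_{ij}$,
for $1\le i\le r$ and $1\le j\le m$. Let
\[
\hat c_i=\tfrac{m+1}2+\tfrac{m-1}2c_i,\qquad
G_{ij}=M(1-4(\hat c_i-j)^2),\qquad H_{ij}=M(1-64(\hat c_i-j)^2).
\]
The vector field, of degree $4$, is
\begin{gather*}
\dot y=1,\qquad\dot c_i=-\omega_is_i,\qquad\dot s_i=\omega_ic_i,\qquad
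\dot z_{ij}=\omega_i(w_{ij}^2-z_{ij}),\\
\dot x_{ij}=x_{ij}(1-x_{ij})\dot G_{ij},\qquad
\dot w_{ij}=w_{ij}(1-w_{ij})\dot H_{ij},
\end{gather*}
where $\dot G_{ij}$ and $\dot H_{ij}$ are quadratic polynomials in $c_i,s_i$.
Let $V=\sum x_{ij}^2x_{i'j'}^2$, summed over $i<i'$ and all pairs $(j,j')$ of
equal or non-adjacent vertices. The list $D$ contains
\[
16V-y^2,\qquad z_{ij}-\zeta,\qquad
\eta/m-w_{ij}^2x_{ij'}^2\quad(j\ne j').
\]
Put $\Xi=D\cup\{-y^2\}$ and $U=D\cup\{y^2-1\}$.

\smallskip\noindent\emph{If there is no $r$-clique, the system is unsafe.}
The equations have the solution
\begin{gather*}
y=t,\quad c_i=\cos\omega_it,\quad s_i=\sin\omega_it,\quad
x_{ij}=\frac1{1+e^{-G_{ij}}},\quad w_{ij}=\frac1{1+e^{-H_{ij}}},\\
z_{ij}(t)=\int_0^\infty e^{-v}\,w_{ij}(t-v/\omega_i)^2\,dv .
\end{gather*}
For $t\in[0,1]$ it stays in the box. We check the other constraints in turn.
For each $i$, a vertex $j_i$ nearest to $\hat c_i$ has $x_{ij_i}\ge1/2$. These
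vertices do not form an $r$-clique, so $16V\ge1\ge y^2$. Next,
$\hat c_i(t-v/\omega_i)=j$ for some $v=v_0\in[0,2\pi]$. On
$[v_0,v_0+1/(4m)]$ we then have $|\hat c_i-j|\le1/8$ and $w_{ij}\ge1/2$.
Hence $z_{ij}\ge e^{-2\pi-1}/(16m)\ge\zeta$. Finally, if $j\ne j'$, then
$|\hat c_i-j|\ge1/4$ or $|\hat c_i-j'|\ge3/4$. In both cases
$w_{ij}x_{ij'}\le e^{-M}\le\eta/m$. So the solution is a run, and it is in
$U$ at $t=1$.

\smallskip\noindent\emph{An $r$-clique $a_1,\dots,a_r$ gives a chain.}
Write $w_i=w_{ia_i}$ and $z_i=z_{ia_i}$, and put
\[
Q_i=\sum_{l\le i}\sum_{j\ne a_l}x_{lj}^2,\qquad
F_i=K_i(Q_i+\eta)-y^2,\qquad
\varphi_i=y^2z_i-K_i(Q_{i-1}+3\eta),
\]
with $Q_0=0$ and $\varphi_{r+1}=0$. Each term of $V$ has a factor $x_{lj}^2$
with $j\ne a_l$, and each variable occurs in at most $rm$ terms. Since
$x^2-x^2x'^2=x^2(1-x'^2)$, we get $rmQ_r-V\in\MM(D)$, and hence
$F_r\in\MM(D)$. For $i<r$,
\[
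\zeta F_i+\varphi_{i+1}=y^2(z_{i+1}-\zeta)+2K_{i+1}Q_i .
\]
Thus $F_i+\varphi_{i+1}/\zeta\in\MM(D)$ for $1\le i\le r$, with SOS
multipliers of degree at most $2$. Direct expansion gives
\begin{align*}
-\varphi_i-\frac{\Lie\varphi_i}{\omega_i}
={}&w_i^2F_i+K_i(1-w_i^2)(Q_{i-1}+\eta)
 +K_i\bigl(\eta-w_i^2(Q_i-Q_{i-1})\bigr)\\
&+K_i\eta+\frac{K_i\Lie Q_{i-1}-2yz_i}{\omega_i}.
\end{align*}
The second and third terms lie in $\MM(D)$. From
$\|\dot G_{lj}\|\le4Mm^2\omega_l$ we get
$\|\Lie Q_{i-1}\|\le16Mm^4\omega_{i-1}$, so the final fraction has norm at
most $K_i\eta/2$. By Lemma~\ref{lem:box},
\[
-\omega_i\varphi_i+\frac{\omega_i}\zeta w_i^2\varphi_{i+1}-\Lie\varphi_i
-\frac{\omega_iK_i\eta}2\in\MM(D).
\]
Using $2(1-z)=(1-z)^2+(1-z^2)$ and $3K_1\eta=\zeta/2$, we also have
\begin{align*}
-\varphi_i-3K_i\eta&=K_iQ_{i-1}+(-y^2)+y^2(1-z_i)\in\MM(\Xi),\\
\varphi_1-3K_1\eta&=y^2(z_1-\zeta)+\zeta(y^2-1)\in\MM(U).
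\end{align*}
All margins are at least $\eta/2$, so $(2/\eta)\varphi$ is a chain. Its
numbers are bounded by $m^{O(r^2)}$, so its size is $m^{O(1)}$.

The whole input is computable in time $m^{O(1)}$, with an exponent independent
of $r$. A verifier that covers chains accepts it exactly when the graph has
an $r$-clique. Both assertions follow.
\end{proof}

\subsection{Self-referential conditions}

For a fixed polynomial $\psi$ with $\psi(0)\le0$, a
\emph{$\psi$-certificate} is one polynomial $\varphi$ of degree at most $d$
with
\[
-\varphi-1\in\MM(\Xi),\qquad\psi(\varphi)-\Lie\varphi-1\in\MM(D),\qquad
\varphi-1\in\MM(U).
\]
This is the strict SOS form of the general barrier condition of \cite{DGXZ}.
Its size is defined as before.

\begin{theorem}\label{thm:loop}
Fix $d\ge6$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time verifier
covers either of the following classes, even if $\varphi$ is required to be
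an affine function of one coordinate:
\begin{enumerate}
\item[(i)] certificates with $k=1$ and $\Delta$ quadratic;
\item[(ii)] $\psi$-certificates, for any fixed $\psi$ as above that has even
degree between $2$ and $2d$ and a positive leading coefficient.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a 3-CNF formula with $s$ variables and at most $s$ clauses, each on
three distinct variables. Let $m$ be the least integer with $2^m\ge100s$. The
state variables are $c_0,\dots,c_{sm}$ and $y_1,\dots,y_{sm}$. To a positive
or negative literal of variable $l$, assign the factor $(1-c_{lm})/2$ or
$(1+c_{lm})/2$, respectively. Let $V$ be $-1/2$ plus the sum, over all
clauses, of the product of their factors. Then $V$ is multilinear, and at a
vertex of the box $V+1/2$ counts the violated clauses. Put $h=(1-c_0^2)V$ and
\[
\dot c_0=h,\qquad\dot c_i=4^iy_ih,\qquad\dot y_i=(c_0y_i-c_i)V
\qquad(1\le i\le sm).
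\]
The list $D$ contains $\pm e_i$ for $0\le i<sm$, where
$e_i=c_{i+1}-2c_i^2+1$. The list $\Xi$ contains $-1/2-c_0$, and $U$ contains
$c_0-1/2$.

\smallskip\noindent\emph{If the formula is unsatisfiable, the system is
unsafe.} By multilinearity, $V\ge1/2$ on the box. The Chebyshev polynomials
satisfy $T_{2j}=2T_j^2-1$ and $(1-c^2)T_j''=cT_j'-j^2T_j$, and on $[-1,1]$
also $|T_j|\le1$ and $|T_j'|\le j^2$. Hence the curve
\[
c_i=T_{2^i}(c_0),\qquad y_i=4^{-i}T_{2^i}'(c_0),\qquad|c_0|\le1/2,
\]
lies in $D$, and the field is tangent to it. On this curve $\dot c_0\ge3/8$,
so it carries a run from $\Xi$ to $U$.

\smallskip\noindent\emph{A satisfying assignment gives both certificates.}
Write the assignment as $((-1)^{\epsilon_l})_l$ with $\epsilon_l\in\{0,1\}$,
where $+1$ means true. Put
\[
\vartheta=\frac\pi2+\pi\sum_{l=1}^s\epsilon_l2^{-lm},\qquad
a_i=\cos(2^i\vartheta),\qquad t_i=c_i-a_i .
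\]
Both $|a_0|$ and $|a_{lm}-(-1)^{\epsilon_l}|$ are at most $\pi2^{1-m}$. On the
box, $V$ is $(3s/2)$-Lipschitz for the maximum norm. So $|a_0|\le0.1$,
$V(a)\le-0.4$ and $h(a)\le-1/4$. Telescoping each monomial, write
$h=h(a)+\sum_it_ih_i$ with $\deg h_i\le4$ and $\|h_i\|\le5\|h\|$. With
$K_0=1+2\|\sum_ih_i^2\|$,
\[
K_0\sum_it_i^2-h-\frac18
=K_0\sum_i\Bigl(t_i-\frac{h_i}{2K_0}\Bigr)^2
+\Bigl(\frac18-\frac{\sum_ih_i^2}{4K_0}\Bigr)+\Bigl(-h(a)-\frac14\Bigr),
\]
which lies in $\MM(D)$ by Lemma~\ref{lem:box}. Since
$t_{i+1}=2(c_i+a_i)t_i+e_i$,
\[
16t_i^2-t_{i+1}^2=4t_i^2\bigl(t_i^2+2(1-c_i^2)+2(1-a_i^2)\bigr)
-e_i\bigl(t_{i+1}+2(c_i+a_i)t_i\bigr).
\]
This also lies in $\MM(D)$, because $4e_iw=e_i(w+1)^2-e_i(w-1)^2$ for every
$w$. Combining these with $K=K_0\sum_{i=0}^{sm}16^i$ gives
\[
\mu:=Kt_0^2-h-\tfrac18\in\MM(D).
\]
For every $\kappa\ge8$, the function $\varphi=\kappa t_0$ satisfies the
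conditions on $\Xi$ and $U$, since $|a_0|\le0.1$.

For (i), take $\kappa=8$, $\delta=1$, $A=-2K$ and $\Delta=\frac K2(t_0+2)^2$.
Then
\[
(A+\Delta)\varphi-\Lie\varphi-1
=8\mu+2Kt_0^2\bigl((1+c_0)^2+(1-c_0^2)+2(1-a_0)\bigr)\in\MM(D).
\]
For (ii), choose constants $\beta>0$ and $C$ such that
$\psi(\theta)-\beta\theta^2+C$ is nonnegative on $\RR$, and therefore SOS.
Then
\[
\psi(\varphi)-\Lie\varphi-1=\bigl(\psi(\varphi)-\beta\varphi^2+C\bigr)
+\kappa(\beta\kappa-K)t_0^2+\kappa\mu+(\kappa/8-C-1),
\]
which lies in $\MM(D)$ for $\kappa=\max\{8,K/\beta,8C+8\}$.

All numbers in these representations are bounded by $2^{s^{O(1)}}$, uniformly
in the assignment. So, with $b=s^{O(1)}$, a verifier that covers either class
decides satisfiability.
\end{proof}

This classifies the family of comparison functions proposed in \cite{DGXZ}.

\begin{corollary}
Fix $d\ge6$ and $\psi(\theta)=\alpha\theta+\beta\theta^2$, and assume
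$\mathrm{P}\ne\mathrm{NP}$. A polynomial-time verifier covering the
$\psi$-certificates exists if and only if $\beta\le0$.
\end{corollary}
\begin{proof}
If $\beta\le0$, adding the square $-\beta\varphi^2$ turns a $\psi$-certificate
into a certificate of depth $1$ and polynomial size, so
Theorem~\ref{thm:main} applies. If $\beta>0$, apply Theorem~\ref{thm:loop}.
\end{proof}

\begin{remark}
The hard instances use numbers of polynomial bit length, which may be
exponentially large. This is the same model as in Theorem~\ref{thm:main}. We
do not prove hardness for polynomially bounded numbers.
\end{remark}

\section{Concluding Remarks}\label{sec:con}

For SOS certificates of fixed degree, we have shown the following.
\begin{itemize}
\item With rates and jump constants from a given list, one sound SDP subsumes
all combined certificates of a given depth, for CDSs and HSs, however many
functions they use.
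\item For boxed CDSs and certificates with strict margins, the comparison
matrices need not be known either. Depth $r$ is covered in time $L^{O(r)}$,
with a rational proof that tolerates an explicit amount of numerical error.
\item For $d\ge6$, the linear dependence of the exponent on $r$ is optimal
under ETH. Covering a state-dependent multiplier of a function on itself, or
a quadratic comparison function with $\beta>0$, is NP-hard.
\end{itemize}
These are complexity results. We have not implemented the method, and the
constants in Section~\ref{sec:alg} are far from optimized. Two questions
remain open here: whether unknown jump constants of HSs can be covered in
polynomial time, and whether the self-referential conditions stay hard when
all numbers are polynomially bounded.

\end{document}
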